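# How fast may the balls shrink? Sharp thresholds and a random-tree limit for Q-learning with continuous state spaces

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic optimal control; Markov processes; Q-learning; Recursive distributional equations

**Abstract.** In shrinking ball Q-learning, each visited state averages the Bellman targets observed later within a vanishing distance of it. We ask how fast this distance may vanish, and what is learned when it vanishes faster. For interpolation of nearest neighbor type, we give necessary and sufficient conditions for $L^1$ convergence and for uniform convergence under adaptive exploration. Beyond the threshold, we show that the algorithm converges in law to the value of an infinite random planning tree. We identify the limit of the greedy policy, and bound its loss and the overestimation of the value. An example shows that the latter bound has the right order.

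## 1. Introduction

Q-learning [2] removes noise by averaging over repeated visits to a state. In a Markov decision process (MDP) with a transition density, no state is visited twice. Hu, Yang, Hu and Peng [1] overcome this with the shrinking ball method of simulation optimization [3,4]. The observation at time $t$ updates the stored states within distance $r_t$, and the estimates at the oldest $i_t=\lfloor t^\gamma\rfloor$ states are interpolated. They prove uniform convergence in dimension $d$ when $r_t=\Omega(t^{-\gamma_2})$ with $\gamma_2<1/(2d)$, provided that the interpolants remain uniformly Lipschitz.

In this paper, we determine how small the balls may be and what the algorithm computes when they are smaller. Both answers depend on
$$\lambda_t=\sum_{j=i_t}^{t}v_j,$$
where $v_j$ is the volume of a ball of radius $r_j$. With learning rates of order $n^{-\omega}$, the algorithm is consistent in $L^1$ exactly when $\lambda_t\to\infty$, and uniformly consistent exactly when $\lambda_t^\omega/\ln t\to\infty$ (Theorem 1).

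Our main result concerns the case $\lambda_t\to\lambda<\infty$. Under a stationary learning policy, the estimates at distinct states become independent. Each converges in law to the value of an infinite sampled lookahead tree with Poisson branching (Theorem 2). The estimates are typically too large and the greedy policy is typically suboptimal. For sample averages, however, both errors are $O(\lambda^{-1/2}(1-\beta)^{-3/2})$, where $\beta$ is the discount factor (Theorem 3).

For $r_t=t^{-\gamma_2}$, nearest neighbor interpolation and $\epsilon$-greedy exploration, the results cover every exponent:

| Exponent | Behavior |
|---|---|
| $0<\gamma_2<1/d$ | Uniform convergence to the optimal Q-function |
| $\gamma_2=1/d$ | Convergence in $L^1$, but almost surely not uniformly |
| $\gamma_2>1/d$ | Convergence in law to the return of a clairvoyant controller |

Earlier analyses of interpolation, kernel and nearest neighbor methods [5–10] give sufficient conditions or rates in regimes where local averaging eventually removes the noise. Necessary and sufficient bandwidth conditions are known for recursive kernel regression [11], where the responses do not depend on the estimator. Theorem 2 is a control counterpart of the Cover–Hart limit for the nearest neighbor rule [12]. The closest result in reinforcement learning appears to be that of Amortila et al. [13], who obtain upward-biased stationary laws for tabular algorithms with constant step sizes. Our limiting tree is a random-width, infinite-depth version of the sparse sampling tree [14]. The upward bias of such trees is familiar from [15], and the equation for the root is of the max-type surveyed in [16]. To our knowledge, such a tree has not been obtained as the limit of a single-trajectory algorithm.

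We remark that our hypotheses and those of [1] are not nested. We assume nothing about the Lipschitz constants of the output, and the learning rates need not be square summable. On the other hand, we keep exploration bounded away from zero, and our positive results use convex interpolation weights.

Section 2 recalls the algorithm, and Section 3 contains the analysis. Section 4 gives an example, and Section 5 concludes.

## 2. Shrinking ball Q-learning for continuous-state MDPs

The state space is $S\subset\mathbb R^d$, the action set $A$ is finite, and $\beta\in(0,1)$. Put $H=1/(1-\beta)$ and $X_t=(s_t,a_t)$. Given the history up to $X_t$, the reward $R_t\in[0,1]$ and the next state $s_{t+1}$ are independent, with law $\rho(X_t)$ and density $p(\cdot|X_t)$ respectively. With $R(s,a)$ denoting the mean reward, the optimal Q-function solves
$$Q^*(s,a)=R(s,a)+\beta\int_S V^*(y)p(y|s,a)\,dy,\qquad V^*=\max_bQ^*(\cdot,b).$$
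We write $V^\pi$ and $Q^\pi$ for the value functions of a policy $\pi$.

### 2.1. Algorithm description

We call $X_l$ *node $l$*. For $l<t$, let $I_t(l)$ indicate that $a_t=a_l$ and $|s_t-s_l|<r_t$. Let $N_t(l)=\sum_{l<j\le t}I_j(l)$ be the number of updates of node $l$.

**Step 0:** Fix $s_0$. Set $\mathbb Q_0=0$ and $t=0$.

**Step 1:** Draw $a_t$ from the learning policy $\pi_t$, observe $R_t$ and $s_{t+1}$, and form the target $Y_t=R_t+\beta\max_b\mathbb Q_t(s_{t+1},b)$.

**Step 2:** Set $Q_t(t)=Y_t$. For $l<t$, set
$$Q_t(l)=Q_{t-1}(l)+I_t(l)f(N_t(l))\,\big(Y_t-Q_{t-1}(l)\big).$$

**Step 3:** For each $a$, let $\mathbb Q_{t+1}(\cdot,a)$ interpolate the data $(s_l,Q_t(l))$ with $l<i_t$ and $a_l=a$. Increase $t$ and return to Step 1.

The listing in [1] refreshes only the interpolant of the current action. We refresh all of them, as the convergence proof there does.

## 3. Convergence analysis

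Let $\mathscr F_t=\sigma(X_0,R_0,\dots,R_{t-1},X_t)$. Then $\mathbb Q_t$ is $\mathscr F_t$-measurable and $Y_t$ is $\mathscr F_{t+1}$-measurable. We write $B(x,r)$ for an open ball, $|B|$ for Lebesgue measure, and $\|q\|_1=\int_S\max_a|q(x,a)|dx$. The Wasserstein distances are $\mathsf W_1$ and $\mathsf W_\infty$. Positive constants $c,C$ may change from line to line but do not depend on time.

**Assumptions:**

**A1.** *$S$ is compact and connected, its boundary is null, and $|S\cap B(x,r)|\ge cr^d$ for $x\in S$ and $r\le1$.*

**A2.** *$p(y|s,a)$ is continuous in $(y,s)$ with $0<p_-\le p\le p_+$, and $\rho(s,a)$ is weakly continuous in $s$.*

**A3.** *The laws $\rho(s,a)$ have no atoms.*

**A4.** *$f(0)=1$, $0\le 1/f(n+1)-1/f(n)\le1$, and $f(n)\asymp n^{-\omega}$ for some $\omega\in(0,1]$.*

**A5.** *$i_t=\lfloor t^\gamma\rfloor$ with $\gamma\in(0,1)$. The radii $r_t\ge0$ are deterministic and nonincreasing, with limit zero.*

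**A6.** *Given the past and the current state, each action has probability at least $\epsilon>0$.*

**A7.** *For a fixed $k$, the interpolant at $x$ is a convex combination of the values at the $k$ nearest nodes of the given action. If these are at $x+z_1,\dots,x+z_k$ with $0<|z_1|\le\dots\le|z_k|$, the weight vector is $\Psi(z_1,\dots,z_k)$. The map $\Psi$ is continuous and invariant under dilation. If $k>1$, then $\Psi_1\to1$ uniformly as $|z_1|/|z_2|\to0$. With fewer than $k$ nodes the nearest is used, and with none the value is zero.*

A4 covers the sample average $f(n)=1/(n+1)$ and the rate $n^{-0.501}$ used in [1]. A6 allows arbitrary dependence on the history. A7 covers nearest neighbor interpolation and inverse distance weighting of $k$ neighbors, and it keeps all estimates in $[0,H]$. A2 makes $Q^*$ continuous. A3 is needed only for the necessity statements and for Theorem 3. All seven conditions are in force unless stated otherwise.

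For an $\mathscr F_{j-1}$-measurable set $B\subset S$, we have
$$\epsilon p_-|B|\le P(s_j\in B,a_j=a\,|\,\mathscr F_{j-1})\le P(s_j\in B\,|\,\mathscr F_{j-1})\le p_+|B|.\tag{1}$$
We combine this with Chernoff's bounds for a count $N$ of adapted events. If the conditional probabilities are bounded below by constants with sum $m$, then $P(N\le m/2)\le e^{-m/8}$. If they are bounded above by such constants, then $P(N\ge u)\le e^{-u/6}$ for $u\ge2m$.

### 3.1. Consistency thresholds

Let $D_n(x)$ be the least radius within which $x$ has $k$ nodes $l<n$ of every action. The first lemma controls this distance.

**Lemma 1.** *For $K\le n^{1/d}$, $P(D_n(x)>Kn^{-1/d})\le Ce^{-cK^d}$. Moreover, $\sup_xD_n(x)\to0$ w.p.1.*

**Proof.** The bound follows from A1, (1) and Chernoff's inequality. The second claim follows by compactness, because $D_n$ is nonincreasing in $n$ and, once finite, 1-Lipschitz in $x$. ∎

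Let $T_0=l$, and let $T_1<T_2<\cdots$ be the update times of node $l$. With $N=N_t(l)$,
$$Q_t(l)=\sum_{j=0}^Nw_{N,j}Y_{T_j},\qquad w_{n,j}=f(j)\prod_{i=j+1}^n(1-f(i)).$$
The weights sum to one, and by A4 they are nondecreasing in $j$. For $0\le b\le n$ they satisfy
$$w_{n,j}\le f(n),\qquad \sum_jw_{n,j}^2\le f(n),\qquad \sum_{j\le n-b}w_{n,j}\le e^{-bf(n)}.\tag{2}$$
Write $Y_j=Q^*(X_j)+e_j+\zeta_j$, where $\zeta_j=Y_j-E[Y_j|\mathscr F_j]$. Then
$$|e_j|\le\beta\int_S\max_b|\mathbb Q_j-Q^*|(y,b)\,p(y|X_j)\,dy.\tag{3}$$
With $M_n=\sum_{j\le n}w_{n,j}\zeta_{T_j}$, where terms with $T_j=\infty$ are zero, we obtain
$$Q_t(l)-Q^*(X_l)=M_N+\sum_{j=0}^Nw_{N,j}\big(e_{T_j}+Q^*(X_{T_j})-Q^*(X_l)\big).\tag{4}$$
The next lemma disposes of the noise term.

**Lemma 2.** *Let $l<i_t$ and $\Lambda=\sum_{l<j\le t}v_j$, so that $\Lambda\ge\lambda_t$. For each $\eta>0$, outside an event of probability at most $C_\eta\exp(-c_\eta\lambda_t^\omega)$, we have $c\Lambda\le N\le C\Lambda$ and $|M_N|\le\eta$.*

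**Proof.** By (1), the bounds on $N$ fail with probability at most $2e^{-c\Lambda}$. The $\zeta_{T_j}$ are martingale differences bounded by $H$. Azuma's inequality and (2) give $P(|M_n|>\eta)\le2\exp(-\eta^2/(2H^2f(n)))$. Sum this over $n\ge c\lambda_t$. ∎

The function $\mathbb Q_j$ depends on $s_j$ through $Y_{j-1}$. The following lemma lets us neglect this dependence.

**Lemma 3.** *Let $F\ge0$ be a functional that is Lipschitz for $\|\cdot\|_1$, with $EF(\mathbb Q_j)\to0$. Then there are uniformly bounded $\mathscr F_{j-1}$-measurable variables $\delta_j\ge F(\mathbb Q_j)$ with $E\delta_j\to0$. The same holds if Steps 2–3 are run with any $\mathscr F_{j+1}$-measurable targets in $[0,H]$.*

**Proof.** Define $\mathbb Q_j^-$ like $\mathbb Q_j$, but omit the updates of step $j-1$. It is $\mathscr F_{j-1}$-measurable. It agrees with $\mathbb Q_j$ at distances greater than $r_{j-1}+\sup_xD_{i_{j-1}}(x)$ from $s_{j-1}$. The measure $\vartheta_j$ of the rest of $S$ is $\mathscr F_{j-1}$-measurable and tends to zero by Lemma 1. Take $\delta_j=F(\mathbb Q_j^-)+C\vartheta_j$. ∎

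**Theorem 1.**

*(a) $E\|\mathbb Q_t-Q^*\|_1\to0$ if and only if $\lambda_t\to\infty$.*

*(b) If $\lambda_t^\omega/\ln t\to\infty$, then $\|\mathbb Q_t-Q^*\|_\infty\to0$ w.p.1. Otherwise uniform convergence has probability zero, and this remains true with any exact interpolation scheme in place of A7.*

**Proof.** *Sufficiency in (b).* Fix $\eta>0$. By the Borel–Cantelli lemma, the conclusions of Lemma 2 eventually hold for all $l<i_t$. Let $L=\limsup\|\mathbb Q_t-Q^*\|_\infty\le H$. By (3), there is a finite random $J$ such that every bracket in (4) with $T_j\ge J$ has modulus at most $\beta L+\eta$. The other terms have total weight at most $Jf(N)$, which tends to zero uniformly in $l$. Lemma 1 and A7 now give $L\le\beta L+2\eta$. Hence $L=0$.

*Sufficiency in (a).* Put $F_L(q)=\int_S(\max_a|q-Q^*|-L)^+dx$. Since $F_H(\mathbb Q_t)=0$, it suffices to show that $EF_L(\mathbb Q_t)\to0$ implies $EF_{\beta L}(\mathbb Q_t)\to0$. Lemma 3 and (3) give $|e_j|\le\beta L+p_+\delta_j$.

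We claim that $\sum_jw_{N,j}\delta_{T_j}\to0$ in probability, uniformly over $\sqrt{i_t}\le l<i_t$. Fix $K$. Let $J$ be the shortest terminal segment of $\{l+1,\dots,t\}$ with $\sum_{u\in J}v_u\ge K\Lambda^\omega$, or the whole set if there is none. On the event $c\Lambda\le N\le C\Lambda$, the terms with $T_j\in J$ contribute at most $C\Lambda^{-\omega}\sum_{u\in J}I_u(l)\delta_u$. By (1), this bound has mean at most $C(K+1)\sup_{u>l}E\delta_u\to0$.

If $J$ is the whole set, the remaining weight is at most $f(N)$. Otherwise $J$ contains at least $cK\Lambda^\omega$ updates with probability tending to one, and (2) bounds the remaining weight by $e^{-cK}$. Letting $K\to\infty$ proves the claim.

By (4) and Lemma 2, the expected number of nodes $l<i_t$ with error above $\beta L+\eta$ is therefore $o(i_t)$. Suppose that $D_{i_t}(x)\le Ki_t^{-1/d}$ and that none of these nodes lies within $Ki_t^{-1/d}$ of $x$. Then the error at $x$ is at most $\beta L+\eta+o(1)$. The remaining states have expected measure at most $Ce^{-cK^d}+o(1)$. Let $K\to\infty$ and $\eta\to0$.

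*Preparation for necessity.* Given a large $t$, put $m=i_t$, and let $t'$ be the first time with $i_{t'}=2m$. Then $t<t'\le Ct$. By monotonicity,
$$v_t\le C\lambda_t/t,\qquad \sum_{j=m}^{t'}v_j\le C\lambda_t.\tag{5}$$
By A2, A3 and compactness, there is $\eta_0>0$ such that every interval of length $2\eta_0$ has mass at most $1/2$ under every $\rho(s,a)$.

*Necessity in (a).* Let $t\to\infty$ along a sequence on which $\lambda_t$ is bounded, and put $n=2m$. Fix an action $a$ and an interior point $x\ne s_0$. Choose $\theta\in(0,1)$ such that $\Psi_1\ge1-\eta_0/(2H)$ when $|z_1|\le\theta|z_2|$. For $m\le l<n$, let $E_l$ be the event that

- $a_l=a$ and $|s_l-x|<\theta n^{-1/d}$;
- $|s_j-x|\ge n^{-1/d}$ for all other $j<n$;
- $|Y_l-Q^*(x,a)|\ge\eta_0$ and $N_{t'}(l)=0$.

Condition successively on $\mathscr F_0,\mathscr F_1,\dots$. The requirement at step $l$ has probability at least $c/n$. The requirements at step $l+1$, which include the one on $Y_l$, have probability at least $1/2-o(1)$. At any other step $j\le t'$, the probability is at least $1-Cn^{-1}\mathbf 1_{j<n}-p_+v_j\mathbf 1_{j>l}$. By (5), $P(E_l)\ge c/n$ for large $t$, with $c$ independent of $x$.

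These $n/2$ events are disjoint, and each forces $|\mathbb Q_{t'+1}(x,a)-Q^*(x,a)|\ge\eta_0/2$. Fatou's lemma shows that $E\|\mathbb Q_{t'+1}-Q^*\|_1$ stays away from zero.

*Necessity in (b).* Call step $j$ *high* if $R_j+\beta V^*(s_{j+1})-Q^*(X_j)\ge\eta$. Given $\mathscr F_j$, the left side is centered, bounded by $H$, and has mean modulus at least $\eta_0/2$. We can therefore fix $\eta\in(0,1)$ such that each step is high with conditional probability at least $\eta$. On the event $\Omega_0$ of uniform convergence, for any interpolation scheme,
$$\max_{l<i_t}|Q_t(l)-Q^*(X_l)|\to0,\qquad Y_j\ge Q^*(X_j)+\eta-o(1)\ \text{ at high steps}.\tag{6}$$

Suppose first that $\sum v_j<\infty$. For large $l$, with $\mathscr F_l$-conditional probability at least $\eta/2$, step $l$ is high and node $l$ is never updated. By Lévy's zero–one law this happens infinitely often w.p.1, which is incompatible with (6).

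Suppose now that $\sum v_j=\infty$, so that every node is updated infinitely often. Let $t\to\infty$ along a sequence with $\lambda_t^\omega\le C\ln t$. Consider the $u=\lfloor t^{\gamma/3}\rfloor$ nodes $m,\dots,m+u-1$. By (1) and (5), their balls of radius $r_t$ are disjoint except with probability $Cu^2v_t\to0$. By Chernoff's inequality, all of them have $N_{t'}(l)\le C(\ln t)^{1/\omega}$, except with probability at most $u/t$.

Take $b=\lceil c_1\ln t\rceil$, with $c_1>0$ so small that $u\eta^b\to\infty$. Say that a node has a *run* if its first $b$ updates after $t'$ are all high. Give each node the score $\eta^{b-i}$ after $i\le b$ of these updates if all were high, and the score zero otherwise. When the balls are disjoint, step $j$ changes at most one score, and $\mathscr F_j$ determines which. Hence the product of the factors $1-\text{score}$ is a supermartingale. It follows that the conditional probability of no run is at most $(1-\eta^b)^u\to0$.

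Thus, w.p.1, for infinitely many $t$ some node $l<i_{t'}$ with $N_{t'}(l)\le C(\ln t)^{1/\omega}$ has a run. By (2), the run receives weight at least $1-e^{-bf(N_{t'}(l)+b)}\ge c$. On $\Omega_0$, (6) shows that the node has error $o(1)$ before the run and at least $c\eta-o(1)$ after it. This contradicts (6), so $P(\Omega_0)=0$. ∎

For example, $v_t\sim1/(t\sqrt{\ln t})$ gives $L^1$ consistency, although the probability that step $t$ updates any node at all tends to zero.

### 3.2. The limit beyond the threshold

From now on, $\lambda_t\to\lambda\in[0,\infty)$. The schedule $v_t\sim c/(t\ln t)$, for instance, gives $\lambda=c\ln(1/\gamma)$. We assume one of the following.

**P1.** *The learning policy $\pi(s,a)$ is stationary and continuous in $s$.*

**P2.** *$\lambda=0$ and $\pi_t(s,\cdot)=\Phi(\mathbb Q_t(s,\cdot))$, where the entries of $\Phi$ are at least $\epsilon$. Either $\Phi$ is continuous, or $k=1$ and $\Phi$ is measurable.*

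P2 includes Boltzmann exploration, and $\epsilon$-greedy exploration when $k=1$. Under P1, the chain $X_t$ satisfies Doeblin's condition and has a continuous positive stationary density $\mu$. We set $\ell(s,a)=\lambda\mu(s,a)$ under P1 and $\ell=0$ under P2.

A *kernel* measurably assigns a law on $[0,H]$ to each $(s,a)$. We regard a function as a kernel of point masses. For a kernel $\nu$, let $\mathcal B\nu(s,a)$ be the law of
$$R+\beta\max_bZ_b.$$
Here $R\sim\rho(s,a)$ is independent of the rest, $s'\sim p(\cdot|s,a)$, and given $s'$ the variables $Z_b\sim\nu(s',b)$ are independent.

Let $W$ be the value of $\Psi$ at the $k$ points of a homogeneous Poisson process on $\mathbb R^d$ that are nearest the origin. Its law does not depend on the intensity. For a kernel $\Gamma$, let $\mathcal A\Gamma(s,a)$ be the law of
$$\sum_{q=1}^kW_q\sum_{j=0}^{N_q}w_{N_q,j}Y_{q,j},\tag{7}$$
where $W$, the counts $N_q\sim\mathrm{Poisson}(\ell(s,a))$ and the variables $Y_{q,j}\sim\Gamma(s,a)$ are independent.

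**Lemma 4.** *The equation $\nu=\mathcal{AB}\nu$ has a unique solution $\bar\nu$. All kernels $\mathcal B\nu$ share one $\mathsf W_1$-modulus of continuity in $s$, and $\bar\nu$ is weakly continuous in $s$.*

**Proof.** Quantile coupling shows that $\mathcal{AB}$ is a $\beta$-contraction for the complete metric $\sup_{s,a}\mathsf W_\infty$, as in distributional dynamic programming [17]. Also,
$$\mathsf W_1(\mathcal B\nu(s,a),\mathcal B\nu(s',a))\le \mathsf W_1(\rho(s,a),\rho(s',a))+H\int_S|p(y|s,a)-p(y|s',a)|\,dy.$$
The last claim follows because $\ell$ is continuous. ∎

Let $Z(s,a)\sim\bar\nu(s,a)$, independently over $(s,a)$. Unrolling the equation represents $Z(s,a)$ as the value of an infinite tree in which each action is backed by $k+\mathrm{Poisson}(k\ell)$ sampled transitions. When $k=1$ and $\lambda=0$, each finite action sequence has a single sampled outcome. Then $Z$ is the best return available to a controller who sees all these outcomes in advance.

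We next show that a typical node receives no update while its nearest neighbors are still being generated.

**Lemma 5.** *We have $tv_t\to0$. For $n\le t$,*
$$E\sum_{1\le l<n}\mathbf 1\{|s_l-x|\le Kn^{-1/d}\}N_t(l)\le CK^d\Big(\frac1n\sum_{j\le n}jv_j+\sum_{n<j\le t}v_j\Big).\tag{8}$$

**Proof.** For $u>1$, put $\phi(u)=\limsup_t\sum_{t<j\le ut}v_j$. By (5), $\phi(u)\le C\ln u$. Since $\lambda_{\lfloor ut\rfloor}-\lambda_t\to0$ and $i_{\lfloor ut\rfloor}\le u^\gamma(i_t+1)$, we have $\phi(u)\le\phi(u^\gamma)$. Iterating gives $\phi(2)=0$, and so $tv_{2t}\to0$. Finally, by (1), the $l$th term in (8) has mean at most $CK^dn^{-1}\sum_{l<j\le t}v_j$. ∎

A target reveals the next state, so the usual criterion for Poisson convergence of adapted rare events [18] does not apply directly. The following variant allows the marks to arrive one step late.

**Lemma 6.** *For $j_0<j\le j_1$, let $\chi_j$ be $\mathscr F_j$-measurable indicators with $E[\chi_j|\mathscr F_{j-1}]\le\alpha_j$, where the constants $\alpha_j$ sum to at most $C_0$. Let $g_j$ be $\mathscr F_{j+1}$-measurable with $0\le g_j\le C_0\chi_j$. Put $\Sigma=\sum_jE[1-e^{-g_j}|\mathscr F_{j-1}]$. As $\alpha=\max_j\alpha_j\to0$,*
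$$E\big[e^{\Sigma-\sum_jg_j}\,\big|\,\mathscr F_{j_0}\big]=1+O(\alpha),$$
*with a constant depending only on $C_0$.*

**Proof.** Set $g_j=\chi_j=\alpha_j=0$ outside the given range. Let $G_j=e^{-g_j}$, $\bar G_j=E[G_j|\mathscr F_j]$ and $\sigma_j=E[1-G_j|\mathscr F_{j-1}]\le\alpha_j$. The variables
$$U_j=e^{\sigma_j}\,\bar G_j\,G_{j-1}/\bar G_{j-1},\qquad j_0<j\le j_1+1,$$
are adapted, and their product is $U=e^{\Sigma-\sum g_j}\le e^{C_0}$. The ratio $G_{j-1}/\bar G_{j-1}$ is bounded, has conditional mean one, and equals one when $\chi_{j-1}=0$. Therefore
$$E[U_j|\mathscr F_{j-1}]=e^{\sigma_j}\big(1-\sigma_j+O(\alpha_j\chi_{j-1})\big)=\exp O(\alpha_j^2+\alpha\chi_{j-1}).$$
The product $M=\prod_jU_j/E[U_j|\mathscr F_{j-1}]$ has conditional mean one, and
$$|M-U|\le e^{C_0}\big(e^{C\alpha(1+\sum\chi_j)}-1\big).$$
The right side has conditional mean $O(\alpha)$, because $E[e^{\theta\sum\chi_j}|\mathscr F_{j_0}]\le\exp(C_0(e^\theta-1))$ for $\theta\ge0$. ∎

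We use this lemma as follows. If $\alpha\to0$ and $\Sigma-\Sigma'\to0$ in probability for bounded $\mathscr F_{j_0}$-measurable $\Sigma'$, then
$$E\big[e^{-\sum g_j}\,\big|\,\mathscr F_{j_0}\big]-e^{-\Sigma'}\to0\quad\text{in mean}.\tag{9}$$

The next lemma shows that the intensity of nodes near a point is locally constant and determined far in advance. Under P2, this is a consequence of the lag $i_t$.

**Lemma 7.** *Let $x\ne s_0$ be an interior point and let $n'=i_n$. For large $n$, there are $\mathscr F_{n'}$-measurable variables $\Theta_n(x,a)\in[c,C]$ with the following property. On every bounded set of $z$, the total variation distance between*
$$\sum_{n'<j<n}P\big(n^{1/d}(s_j-x)\in dz,\ a_j=a\,\big|\,\mathscr F_{j-1}\big)\quad\text{and}\quad\Theta_n(x,a)\,dz$$
*tends to zero in mean.*

**Proof.** Under P1, put $\hat\pi_j=\pi$ and $O_j=\emptyset$. Under P2, obtain $\hat{\mathbb Q}_j$ from $\mathbb Q_j$ by restoring each node to its initial value $Y_l$, and put $\hat\pi_j=\Phi(\hat{\mathbb Q}_j)$. In that case, let $O_j$ be the set of states at which $\mathbb Q_j$ uses an updated node.

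For $j\le n$, the policy $\hat\pi_j$ is $\mathscr F_{n'}$-measurable. The set $O_j$ is $\mathscr F_{j-1}$-measurable, and $\pi_j=\hat\pi_j$ outside $O_j$. Under P2 we have $\lambda=0$, so Lemma 1 and (8) give $P(y\in O_j)\to0$ for $y\ne s_0$. In particular, $E|O_j|\to0$.

Fix $K$. We claim that, uniformly in $n'<j<n$, the ball $B(x,Kn^{-1/d})$ misses $O_j$ with probability tending to one, and that the oscillation of $\hat\pi_j$ on it tends to zero in probability. Only P2 needs an argument. Put $m=i_{j-1}$, so that $m\to\infty$ and $m/n\to0$. For fixed $K'$, the following hold except with probability $Ce^{-cK'^d}+CK'^{-d}+o(1)$:

- $D_m(x)\le K'm^{-1/d}$;
- no node $l<m$ lies within $m^{-1/d}/K'$ of $x$;
- among the nodes $l<m$ within $2K'm^{-1/d}$ of $x$, the distances to $x$ differ pairwise by more than $2Kn^{-1/d}$.

For the last property, (1) and a union bound over pairs give failure probability $O((m/n)^{1/d})$. When all three hold, every point of the ball uses the same nodes in the same order. By A7 the weights vary by $o(1)$, and they do not vary when $k=1$. Letting $K'\to\infty$ proves the claim.

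The sum in the lemma is therefore within $o(1)$ in mean of $n^{-1}\sum_jh_j(X_{j-1})\,dz$, where $h_j(X)=\hat\pi_j(x,a)p(x|X)$. Let $P_j$ be the transition kernel with density $p(y|X)\hat\pi_j(y,b)$. Define $u_n=0$ and $u_j=h_j+P_ju_{j+1}$. These functions are $\mathscr F_{n'}$-measurable. Their oscillations are uniformly bounded, because $P_j$ contracts oscillation by the factor $1-p_-|S|$. Moreover,
$$\sum_{n'<j<n}h_j(X_{j-1})=u_{n'+1}(X_{n'})+\sum_{n'<j<n}\big[u_{j+1}(X_j)-P_ju_{j+1}(X_{j-1})\big].$$
Each bracket is bounded and has conditional mean $O(|O_j|)$. The last sum thus has mean modulus $O(\sqrt n+\sum_jE|O_j|)=o(n)$. Take $\Theta_n(x,a)=u_{n'+1}(X_{n'})/n$. ∎

We can now describe the effect of Steps 2–3 on targets whose conditional laws converge.

**Lemma 8.** *Run Steps 2–3 along the actual trajectory with $\mathscr F_{j+1}$-measurable targets $\tilde Y_j\in[0,H]$, and call the output $\tilde{\mathbb Q}_t$. Let $\Gamma$ be a kernel that is weakly continuous in $s$. Suppose that the law of $\tilde Y_j$ given $\mathscr F_j$ is within $\mathsf W_1$-distance $\delta_j$ of $\Gamma(X_j)$, where $\delta_j$ is $\mathscr F_{j-1}$-measurable and $E\delta_j\to0$.*

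*Then, for finitely many distinct interior points $x_i\ne s_0$, the variables $\tilde{\mathbb Q}_t(x_i,a)$ converge jointly in law to independent variables with laws $\mathcal A\Gamma(x_i,a)$.*

**Proof.** Put $n=i_t$ and $n'=i_n$. We first consider the creation of the nodes and then their updates.

For each $(i,a)$, form the point process of pairs $(n^{1/d}(s_j-x_i),\tilde Y_j)$ with $j<n$ and $a_j=a$. The nodes $j\le n'$ enter a fixed bounded window with probability $O(n'/n)$, so they may be ignored. Take compactly supported Lipschitz functions $g_{i,a}\ge0$. Apply Lemma 6 on $n'<j<n$ with
$$g_j=\sum_ig_{i,a_j}\big(n^{1/d}(s_j-x_i),\tilde Y_j\big),$$
with $\chi_j$ indicating a visit to one of the windows, and with $\alpha_j=C/n$. Replacing the conditional law of $\tilde Y_j$ by $\Gamma(x_i,a)$ changes $\Sigma$ by at most $Cn^{-1}\sum_{j<n}E\delta_j+o(1)$ in mean. By Lemma 7, (9) holds with
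$$\Sigma'=\sum_{i,a}\Theta_n(x_i,a)\iint(1-e^{-g_{i,a}})\,dz\,d\Gamma(x_i,a).$$

Pass to any subsequence on which the vector $\Theta_n$ converges in law, say to $\Theta$. The Laplace functionals converge, and hence so do the point processes. Given $\Theta$, the limits are independent homogeneous Poisson processes with independent marks of law $\Gamma(x_i,a)$. Select the $k$ nearest nodes for each $(i,a)$. Their interpolation weights and initial values converge to independent copies of $W$ and independent draws from $\Gamma(x_i,a)$. By dilation invariance, this limit does not involve $\Theta$, so the convergence holds along the full sequence.

If $\lambda=0$, Lemma 5 shows that the selected nodes receive no update by time $t$, with probability tending to one. This finishes that case.

Now assume P1 and $\lambda>0$. By (8) with $t=n$, the selected nodes receive no update by time $n$, with probability tending to one. Also $n^{1/d}r_n\to0$. So, with probability tending to one, their balls of radius $r_n$ are disjoint and lie within $n^{-1/(2d)}$ of the respective $x_i$. These events belong to $\mathscr F_n$.

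On their intersection, record each update of a selected node at a time $j\in(n,t]$ as a point $(\tau_j,\tilde Y_j)$ of a process attached to that node, where $\tau_j=\sum_{n<u\le j}v_u$. Off the intersection, record nothing. By the strong law for Doeblin chains, the partial sums of $\pi(x_i,a)p(x_i|X_{u-1})-\mu(x_i,a)$ up to $j$ are $o(j)$ w.p.1. Since $v_u$ is nonincreasing, summation by parts gives
$$\max_{n<j\le t}\Big|\sum_{n<u\le j}v_u\,\pi(x_i,a)p(x_i|X_{u-1})-\mu(x_i,a)\tau_j\Big|\le o(1)(\lambda_t+2nv_n)\to0.$$

Apply Lemma 6 with $j_0=n$, $\alpha_j=Cv_j$, and bounded Lipschitz test functions $g_{i,a,q}\ge0$, one for each selected node. The error due to the marks has mean at most $C\sum_{n<j\le t}v_jE\delta_j+o(1)\to0$. Thus (9) holds with the constant
$$\Sigma'=\sum_{i,a,q}\mu(x_i,a)\int_0^\lambda\!\!\int(1-e^{-g_{i,a,q}})\,d\Gamma(x_i,a)\,d\tau.$$
The update processes therefore converge to independent marked Poisson processes on $[0,\lambda]$. Because (9) is conditional on $\mathscr F_n$, the limits are also independent of the weights and initial values. Ordering the marks by $\tau$ and applying the continuous mapping theorem yields (7). ∎

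It remains to handle the dependence of the targets on the estimates.

**Theorem 2.** *Suppose that $\lambda_t\to\lambda<\infty$ and that P1 or P2 holds.*

*(a) For finitely many distinct interior points $x_i\ne s_0$, the variables $\mathbb Q_t(x_i,a)$ converge jointly in law to the independent variables $Z(x_i,a)$.*

*(b) Let $\psi$ be bounded and measurable. Suppose that, for almost every $x$, the map $\psi(x,\cdot)$ is continuous at $Z(x,\cdot)$ w.p.1. Then, in mean square,*
$$\int_S\psi(x,\mathbb Q_t(x,\cdot))\,dx\to\int_SE\,\psi(x,Z(x,\cdot))\,dx.$$

**Proof.** Statement (a) for one and two points implies (b), by dominated convergence applied to the first two moments of the integral. This implication holds for any sequence of random functions with independent limits.

We define auxiliary estimates along the actual trajectory. Set $\mathbb Q_t^0=0$. Obtain $\mathbb Q^{h+1}_t$ from Steps 2–3 with the targets $R_j+\beta\max_b\mathbb Q_j^h(s_{j+1},b)$. Given the trajectory, all these estimates and $\mathbb Q_t$ apply the same nonnegative weights, of sum at most one, to their targets. By induction, $\|\mathbb Q_t-\mathbb Q_t^h\|_\infty\le\beta^hH$ for all $t$. Similarly, $\nu^h=(\mathcal{AB})^h0$ is within $\beta^hH$ of $\bar\nu$ in $\mathsf W_\infty$. It therefore suffices to prove (a) for $\mathbb Q^h_t$ with limit laws $\nu^h$.

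The case $h=0$ is trivial. Assume the claim for $h$, and put
$$F(q)=\sup_{s,a}\mathsf W_1\big(\mathcal Bq(s,a),\mathcal B\nu^h(s,a)\big).$$
This functional is $p_+$-Lipschitz for $\|\cdot\|_1$. For fixed $(s,a)$ and continuous $\varphi$, statement (b) at level $h$ gives
$$\int\varphi\,d\mathcal B\mathbb Q_j^h(s,a)\to\int\varphi\,d\mathcal B\nu^h(s,a)\quad\text{in mean}.$$
The 1-Lipschitz functions on $[0,H]$ that vanish at zero form a compact set, and Lemma 4 gives equicontinuity in $s$. Passing to finite nets shows that $EF(\mathbb Q_j^h)\to0$.

The $j$th target at level $h+1$ has conditional law $\mathcal B\mathbb Q_j^h(X_j)$. Lemmas 3 and 8, with $\Gamma=\mathcal B\nu^h$, complete the induction. ∎

### 3.3. Quality of the limit

Define
$$\bar Q=EZ,\qquad\bar V(s)=E\max_aZ(s,a),\qquad\bar\pi(s,a)=P\big(Z(s,a)=\max_bZ(s,b)\big).$$
By A3, the laws $\bar\nu(s,a)$ have no atoms, so $\bar\pi$ is a randomized policy. By Lemma 4, all three functions are continuous in $s$. Let $\kappa=\sup_{s,a}Ef(N)$, where $N\sim\mathrm{Poisson}(\ell(s,a))$. For sample averages under P1, $\kappa\le1/(\lambda\min\mu)$. The proof of (c) below adapts the total variance technique of [19].

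**Theorem 3.** *Under the hypotheses of Theorem 2, let $\hat a_t$ be the greedy policy for $\mathbb Q_t$, with ties broken in a fixed order.*

*(a) $\|Q^{\hat a_t}-Q^{\bar\pi}\|_\infty\to0$ in probability.*

*(b) If no action is optimal at every state, then $\bar Q>Q^*$ everywhere. If, in addition, the optimal action is unique almost everywhere, then $Q^{\bar\pi}<Q^*$ everywhere.*

*(c)* $\displaystyle V^{\bar\pi}\le V^*\le\bar V\le V^{\bar\pi}+\sqrt{\tfrac32\,|A|\,\kappa\,H^3}.$

**Proof.** (a) Subtracting the two policy evaluation equations gives
$$\|Q^{\hat a_t}-Q^{\bar\pi}\|_\infty\le H\sup_{s,a}\Big|\int_S\big[Q^{\bar\pi}(y,\hat a_t(y))-V^{\bar\pi}(y)\big]p(y|s,a)\,dy\Big|.$$
Each integral tends to zero by Theorem 2(b), and the integrals are equicontinuous in $s$.

(b) Taking means in (7) gives $\bar Q(s,a)=R(s,a)+\beta\int\bar V(y)p(y|s,a)dy$. Since $\bar V\ge\max_a\bar Q(\cdot,a)$, monotonicity of the Bellman operator yields $\bar Q\ge Q^*$ and $\bar V\ge V^*$.

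The sets on which the individual actions are optimal are closed and cover the connected set $S$. Under the hypothesis, two of them meet, say those of $a$ and $b$ at the state $s$. Then
$$\bar V(s)\ge\tfrac12\big(\bar Q(s,a)+\bar Q(s,b)\big)+\tfrac12E|Z(s,a)-Z(s,b)|>V^*(s).$$
Continuity, A1 and $p>0$ give $\bar Q>Q^*$ everywhere.

Now suppose that the optimal action is unique almost everywhere and that $\bar\pi$ uses only optimal actions almost everywhere. Then $\bar\pi$ is $\{0,1\}$-valued, and hence constant by continuity and connectedness. This makes one action optimal everywhere, a contradiction. So $\bar\pi$ uses suboptimal actions on a set of positive measure, and $p>0$ gives $Q^{\bar\pi}<Q^*$.

(c) Only the last inequality remains. It is trivial if $|A|\kappa H>1$, so assume otherwise. Let $\mathsf P$ be the state transition operator of $\bar\pi$, and let $\mathcal G=(I-\beta\mathsf P)^{-1}$. Put $g=\bar V-\sum_a\bar\pi(\cdot,a)\bar Q(\cdot,a)\ge0$. The equation for $\bar Q$ gives
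$$\bar V-V^{\bar\pi}=\mathcal Gg.\tag{10}$$

Let $\sigma_a^2(s)$ be the variance of $\mathcal B\bar\nu(s,a)$, and put $\sigma^2=\sum_a\bar\pi(\cdot,a)\sigma_a^2$. Conditioning on the weights in (7) and using (2) gives $\operatorname{Var}Z(s,a)\le\kappa\sigma_a^2(s)$. By the Cauchy–Schwarz inequality,
$$g(s)=\sum_aE\big[(Z-\bar Q)(s,a)\,\mathbf 1\{a\text{ is the maximizer}\}\big]\le\sqrt{|A|\kappa}\;\sigma(s).\tag{11}$$
By the Efron–Stein inequality, $\operatorname{Var}\max_bZ(s,b)\le|A|\kappa H^2/4$.

Let $\phi(y)=y(H-y)$. Any variable $Y$ in $[0,H]$ satisfies $\operatorname{Var}Y=\phi(EY)-E\phi(Y)$. For $R\in[0,1]$ and $M\in[0,H]$, concavity gives
$$\phi(R+\beta M)=\phi\big((1-\beta)HR+\beta M\big)\ge\beta\phi(M).$$
Also, $\sum_a\bar\pi(\cdot,a)\phi(\bar Q(\cdot,a))\le\phi(\bar V-g)\le\phi(\bar V)+Hg$. Combining these facts with $M=\max_bZ(s',b)$, we obtain
$$\sigma^2\le(I-\beta\mathsf P)\phi(\bar V)+Hg+|A|\kappa H^2/4.$$
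Apply $\mathcal G$, and use $\phi\le H^2/4$, $\mathcal G1=H$ and $\mathcal Gg\le H$. This gives
$$\mathcal G\sigma^2\le H^2/4+H^2+|A|\kappa H^3/4\le\tfrac32H^2.$$
Finally, $\mathcal G\sigma\le(H\,\mathcal G\sigma^2)^{1/2}$ by Jensen's inequality. The claim follows from (10) and (11). ∎

## 4. An illustrative example

We show that the joint dependence on $\lambda$ and $H$ in Theorem 3(c) cannot be improved. Let $S=[0,1]$, and let there be two actions with identical effects. The state moves by a $N(0,1/H)$ increment modulo one. The reward is $\frac12+\frac14\cos2\pi s$ plus independent noise that is uniform on $[-\frac14,\frac14]$. Use the uniform learning policy, $k=1$ and sample averages, and suppose that $\lambda\ge H\ge2$.

Here $\ell=\lambda/2$ and every policy is optimal. We claim that, for an absolute constant $c>0$,
$$c\sqrt{H^3/\lambda}\le\Delta:=\int_0^1(\bar V-V^*)\,ds\le\sqrt{6H^3/\lambda}.$$
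The upper bound is Theorem 3(c).

For the lower bound, the first Fourier coefficient of $V^*$ is
$$\frac{1}{8(1-\beta e^{-2\pi^2/H})}\ge\frac H{166}.$$
If $\Delta\ge H/332$, the claim holds because $\lambda\ge H$. Otherwise, the first Fourier coefficient of $\bar V$ has modulus at least $H/332$. With addition modulo one, it follows that
$$\int_0^1|\bar V(y+z)-\bar V(y)|\,dy\ge|e^{2\pi iz}-1|\,H/332.$$

Let $Y,Y'$ be independent draws from $\mathcal B\bar\nu(s,1)$, built on the next states $s'$ and $s''$. Conditional Jensen gives $E|Y-Y'|\ge\beta E|\bar V(s')-\bar V(s'')|$. The two increments differ by a $N(0,2/H)$ variable, so $\int_0^1E|Y-Y'|\,ds\ge c\sqrt H$.

By symmetrization and Khintchine's inequality, the average of $n$ independent copies of $Y$ has mean absolute deviation at least $E|Y-Y'|/\sqrt{8n}$. Apply this with $n=1+\mathrm{Poisson}(\lambda/2)$, for which $En^{-1/2}\ge\lambda^{-1/2}$. We obtain
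$$g(s)=\tfrac12E|Z(s,1)-Z(s,2)|\ge\tfrac12E|Z(s,1)-\bar Q(s,1)|\ge c\,\lambda^{-1/2}E|Y-Y'|.$$
The transitions preserve Lebesgue measure, so (10) gives $\Delta=H\int_0^1g\,ds\ge c\sqrt{H^3/\lambda}$.

## 5. Conclusions

The total ball volume $\lambda_t$ between times $i_t$ and $t$ decides whether shrinking ball Q-learning is consistent, and in which norm. When it has a finite limit, a single trajectory reproduces the value of an infinite sampled planning tree. With sample averages, order $|A|(1-\beta)^{-3}\eta^{-2}$ updates per node then suffice for an $\eta$-optimal limiting policy, although the estimates never settle at $Q^*$.

Three points remain open. Under feedback exploration with $0<\lambda<\infty$, Theorem 1 proves inconsistency, but we have not identified a limit. The example establishes sharpness for the overestimation, but not for the policy loss alone. Finally, for interpolators with negative weights, such as exact kriging, only the necessity statement in Theorem 1(b) is proved here.
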